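# A Short Proof of Near-Optimality in Constrained Alignment of Large Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the guarantee of Zhang, Li, Hounie, Bastani, Ding, and Ribeiro for dual-based alignment of large language models (LLMs). It says that every Lagrangian maximizer at an optimal dual variable is near-optimal in both reward and utilities, with an error of order the square root of the parametrization gap. The original proof passes through a perturbation function, its conjugate, and a stability estimate for dual variables. We replace these steps by one observation: three affine functions lie below the smooth dual function and nearly touch it at the same point, so their slopes nearly agree. One pair of slopes gives the utility bound, and another pair gives the reward bound. The resulting bounds are at least as tight as the original ones and need only two of the four original assumptions.

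## 1 Introduction

An aligned LLM is usually asked to do several things at once, such as being helpful while remaining safe. Constrained alignment treats one of these goals as a KL-regularized reward and imposes the others as constraints [1, 2]. Dual-based methods reduce this problem to unconstrained training by selecting a dual variable and maximizing the Lagrangian over the model parameters [3, 4].

The parametrized problem is non-convex, so a Lagrangian maximizer can be infeasible even at an optimal dual variable. Chamon et al. [5] bounded the duality gap of such problems by the approximation error $\nu$ of the model class. Elenter, Chamon, and Ribeiro [6] bounded the constraint violation of every Lagrangian optimizer. Following their route, Zhang et al. [4, Theorem 3] proved that multi-shot alignment has reward and utility gaps of order $\sqrt{\nu}$. This is the main theorem of [4].

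The proof in [4] has four stages. Strong convexity of the dual function bounds the distance between two optimal dual variables. Conjugate duality makes a perturbation function strongly concave, which controls the effect of parametrization. A tightened problem bounds the duality gap. Finally, two separate chains of inequalities bound the reward from above and below.

More recently, Boero, Nixon, and Ribeiro [7] treated pointwise constraints and used cocoercivity in place of dual strong convexity. Their bounds are expressed through Lipschitz and strong convexity moduli of the losses. The analogue here is a worst-case bound on the dual curvature, whereas the theorem of [4] uses the actual smoothness constant, which can be much smaller. This leads us to ask:

> *Does **smoothness of the dual function** give the full guarantee in a single step?*

We show that it does. The step is the textbook estimate on the slope of an affine function lying below a smooth function. This estimate underlies cocoercivity [8, Theorem 2.1.5], and versions of it are standard for inexact oracles [9]. Neither the estimate nor the idea of dispensing with dual strong convexity is ours. Our contribution is the choice of three affine functions to which the estimate applies simultaneously.

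**Contribution.**

- We prove [4, Theorem 3] at full strength, without any of the four stages above (Theorem 2). Its strong convexity assumption and its second strict feasibility assumption are not needed. Apart from calculus and the nonnegativity of KL divergence, the only result we quote is the first-order optimality condition on the nonnegative orthant.

- The same lemmas give the value bounds of [4, Theorems 1 and 2] and the one-shot guarantee of [4, Theorem 4]. The latter is printed in [4] without a factor that its proof produces, and we show that this factor cannot be dropped.

## 2 Preliminaries

Section 2.1 fixes the problem and the assumptions. Section 2.2 records two standard facts about the unparametrized problem. Throughout, $\|\cdot\|$ is the Euclidean norm and vector inequalities are entrywise.

### 2.1 Constrained alignment problem

The setting is that of [4]. A policy $\pi$ assigns a distribution $\pi(\cdot\,|\,x)$ over responses $y$ to each prompt $x\sim\mathcal D$. We are given a reference policy $\pi_{\rm ref}$, a weight $\beta>0$, a reward $r(x,y)$, utilities $g_i(x,y)$, and thresholds $b_i\ge0$ for $i=1,\dots,m$. Put
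$$
h_i:=g_i-\mathbb E_{y\sim\pi_{\rm ref}}[g_i]-b_i,\qquad M:=\sup_{i,x,y}\max(|r|,|h_i|)<\infty .
$$
The objective and the constraint vector of a policy are
$$
F(\pi):=\mathbb E_x\big[\mathbb E_{y\sim\pi}[r]-\beta\,{\rm KL}(\pi\,\|\,\pi_{\rm ref})\big],
\qquad
H(\pi):=\mathbb E_x\mathbb E_{y\sim\pi}[h]\in\mathbb R^m,
$$
where the divergence is taken at the prompt $x$. Let $\Pi$ be the set of policies with finite $F$, and let $\{\pi_\theta\}_{\theta\in\Theta}\subseteq\Pi$ be the model class. The parametrized problem is
$$
P_{\rm p}^\star:=\sup\{F(\pi_\theta):\theta\in\Theta,\ H(\pi_\theta)\ge0\}. \tag{P-CA}
$$
For $\lambda\in\mathbb R^m$, define the Lagrangian and the parametrized dual function by
$$
L(\pi,\lambda):=F(\pi)+\lambda^\top H(\pi),\qquad D_{\rm p}(\lambda):=\sup_{\theta\in\Theta}L(\pi_\theta,\lambda).
$$
The function $D_{\rm p}$ is finite and convex on $\mathbb R^m$. We write $\pi_{\rm p}^\star(\lambda)$ for an arbitrary policy attaining this supremum. As in [4], statements about it presuppose that one exists.

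**Assumption 1 (Parametrization gap).** Every $\pi\in\Pi$ has an approximant $\pi_\theta$ such that, at every prompt,
$$
\|\pi_\theta-\pi\|_1\le\nu
\quad\text{and}\quad
|{\rm KL}(\pi_\theta\,\|\,\pi_{\rm ref})-{\rm KL}(\pi\,\|\,\pi_{\rm ref})|\le\nu .
$$

**Assumption 2 (Strict feasibility).** Some $\theta\in\Theta$ and $\xi>0$ satisfy $H(\pi_\theta)\ge(M\nu+\xi)\mathbf 1$.

These are Assumptions 3 and 4 of [4]. We abbreviate
$$
\delta(\lambda):=(M+\beta+M\|\lambda\|_1)\,\nu .
$$

### 2.2 Constrained distribution optimization

Optimizing over all policies gives the reference problem and its dual function:
$$
P^\star:=\sup\{F(\pi):\pi\in\Pi,\ H(\pi)\ge0\},\qquad D(\lambda):=\sup_{\pi\in\Pi}L(\pi,\lambda). \tag{U-CA}
$$
Let $\pi^\star(\lambda)$ be the Gibbs policy $\pi_{\rm ref}\,e^{(r+\lambda^\top h)/\beta}/Z(x;\lambda)$, where $Z$ is the normalizing constant. The next lemma is the Donsker–Varadhan formula [10] in the form used in [3, 4].

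**Lemma 1 (Smoothness of dual function).** *For every $\lambda\in\mathbb R^m$, the policy $\pi^\star(\lambda)$ is the unique maximizer of $L(\cdot,\lambda)$, up to null sets of prompts. Moreover,*
$$
\nabla D(\lambda)=H(\pi^\star(\lambda)),\qquad 0\preceq\nabla^2D(\lambda)\preceq (mM^2/\beta)\,I .
$$

From now on, $L_{\rm D}>0$ is any constant with $\nabla^2D\preceq L_{\rm D}I$ on $\mathbb R^m$. This is the smoothness parameter of [4, Lemma 1]. That lemma does not name a domain, but $\mathbb R^m$ is the one its use requires: Appendix C.2 shows that [4, Theorem 3] would be false if curvature were measured only on $\lambda\ge0$.

Under Assumption 2, we have $D(\lambda)\ge D_{\rm p}(\lambda)\ge F(\pi_\theta)+(M\nu+\xi)\|\lambda\|_1$ for $\lambda\ge0$. Hence there exist minimizers
$$
\lambda^\star\in\operatorname*{argmin}_{\lambda\ge0}D(\lambda),\qquad
\lambda_{\rm p}^\star\in\operatorname*{argmin}_{\lambda\ge0}D_{\rm p}(\lambda),\qquad
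\lambda_\nu^\star\in\operatorname*{argmin}_{\lambda\ge0}\big(D(\lambda)-M\nu\|\lambda\|_1\big).
$$
We fix arbitrary choices and put $D_{\rm p}^\star:=D_{\rm p}(\lambda_{\rm p}^\star)$. We use the following first-order optimality condition [11, Theorem 27.4].

> **(OC)** If $\lambda$ minimizes a convex function $f:\mathbb R^m\to\mathbb R$ over the nonnegative orthant, then $f$ has a subgradient $s$ at $\lambda$ with $s\ge0$ and $\lambda^\top s=0$.

**Lemma 2 (Strong duality).** *Under Assumption 2, the policy $\pi^\star:=\pi^\star(\lambda^\star)$ is the unique solution of (U-CA), and $P^\star=D(\lambda^\star)$.*

Appendix A proves both lemmas.

## 3 Optimality Analysis

We compare optimal values in Section 3.1 and policies in Section 3.2.

### 3.1 Optimality of primal-dual gap

The parametrization enters the main proof through one inequality. It is [4, Lemma 3], and we reprove it in Appendix B.1.

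**Lemma 3 (Dual function gap).** *Under Assumption 1, $D-\delta\le D_{\rm p}\le D$ on $\mathbb R^m$.*

Minimizing each of these three functions gives part (i) of the next theorem.

**Theorem 1 (Primal-dual gap and duality gap).** *Under Assumptions 1 and 2:*

*(i)* $\ 0\le P^\star-D_{\rm p}^\star\le\min\big(\delta(\lambda_\nu^\star),\,\delta(\lambda_{\rm p}^\star)\big)$;

*(ii)* $\ 0\le D_{\rm p}^\star-P_{\rm p}^\star\le\delta(\lambda_\nu^\star)$.

The proof is in Appendix B.2. Part (i) implies [4, Theorem 2]. Part (ii) is [4, Theorem 1] and is not used below.

### 3.2 Optimality of objective and constraint functions

In our notation, the two performance metrics of [4] are
$$
\text{R-OPT}(\pi):=|F(\pi)-F(\pi^\star)|,\qquad \text{U-OPT}(\pi):=\|H(\pi)-H(\pi^\star)\|_\infty .
$$
Each policy $\pi$ defines an affine function $L(\pi,\cdot)\le D$ whose slope is $H(\pi)$. Comparing utilities therefore amounts to comparing slopes. We use the standard estimate below, proved in Appendix B.3.

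**Lemma 4 (Slope gap).** *If an affine function $\ell$ with slope $u$ satisfies $\ell\le D$ on $\mathbb R^m$, then for every $\lambda$,*
$$
\|u-\nabla D(\lambda)\|^2\le 2L_{\rm D}\big(D(\lambda)-\ell(\lambda)\big).
$$

We apply Lemma 4 at the single point $\lambda_{\rm p}^\star$ to three functions: the Lagrangian of the learned policy, the Lagrangian of $\pi^\star$, and the supporting plane of $D_{\rm p}$ given by (OC).

**Theorem 2 (Reward and utility optimality: multi-shot scheme).** *Under Assumptions 1 and 2, every Lagrangian maximizer $\hat\pi=\pi_{\rm p}^\star(\lambda_{\rm p}^\star)$ satisfies*
$$
\begin{aligned}
\text{R-OPT}(\hat\pi)&\le 2\|\lambda_{\rm p}^\star\|\sqrt{2L_{\rm D}\,\delta(\lambda_{\rm p}^\star)}+\delta(\lambda_\nu^\star),\\
\text{U-OPT}(\hat\pi)&\le\|H(\hat\pi)-H(\pi^\star)\|\le 2\sqrt{2L_{\rm D}\,\delta(\lambda_{\rm p}^\star)} .
\end{aligned}
$$

The proof is in Appendix B.4. For comparison, [4, Theorem 3] asserts that
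$$
\text{R-OPT}(\hat\pi)\le2\|\lambda_{\rm p}^\star\|_1\sqrt{\hat L_{\rm D}\,\delta(\lambda_{\rm p}^\star)}+\delta(\lambda_\nu^\star),
\qquad
\text{U-OPT}(\hat\pi)\le2\sqrt{\hat L_{\rm D}\,\delta(\lambda_{\rm p}^\star)}, \tag{1}
$$
where $\hat L_{\rm D}=L_{\rm D}+L_{\rm D}^2/\mu_{\rm D}^\star$ and $\mu_{\rm D}^\star=\sigma_{\min}(\nabla^2D(\lambda^\star))>0$. It makes two further assumptions:

- [4, Assumption 5]: $D$ is $\mu_{\rm D}^\star$-strongly convex on a neighborhood of $\lambda^\star$ that contains $\lambda_{\rm p}^\star$.
- [4, Assumption 6]: some policy has constraint values strictly above zero and strictly above those of $\pi^\star(\lambda_{\rm p}^\star)$, $\pi_{\rm p}^\star(\lambda_{\rm p}^\star)$, and $\pi_{\rm p}^\star(\lambda^\star)$.

Since $\mu_{\rm D}^\star\le L_{\rm D}$, we have $2L_{\rm D}\le\hat L_{\rm D}$. Also $\|\cdot\|\le\|\cdot\|_1$. **Thus Theorem 2 implies (1), and it uses neither assumption.** The last term of our reward bound is $\delta(\lambda_\nu^\star)$, exactly as stated in (1), whereas the lower estimate in [4, Appendix B.8] ends with $\delta(\lambda_{\rm p}^\star)$ in its place.

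Two of the three affine functions suffice to treat other dual variables.

**Theorem 3 (Reward and utility optimality: arbitrary dual variable).** *Under Assumption 2, take any $\lambda\ge0$ and $\pi\in\Pi$. Put $a:=D(\lambda)-L(\pi,\lambda)$, $c:=D(\lambda)-P^\star$, and $\tau:=\sqrt{2L_{\rm D}a}+\sqrt{2L_{\rm D}c}$. Then*
$$
\text{R-OPT}(\pi)\le\|\lambda\|\,\tau+\max(a,c),\qquad \text{U-OPT}(\pi)\le\tau .
$$

The proof is in Appendix B.5. The one-shot scheme of [3] takes $\lambda=\lambda^\star$ and $\pi=\pi_{\rm p}^\star(\lambda^\star)$. Then $c=0$, and under Assumption 1, Lemma 3 gives $a\le\delta(\lambda^\star)$. Hence
$$
\text{R-OPT}(\pi)\le\|\lambda^\star\|\sqrt{2L_{\rm D}\,\delta(\lambda^\star)}+\delta(\lambda^\star),
\qquad
\text{U-OPT}(\pi)\le\sqrt{2L_{\rm D}\,\delta(\lambda^\star)}. \tag{2}
$$
This implies the bounds derived in the proof of [4, Theorem 4]. The printed statement of that theorem omits the norm of $\lambda^\star$ in front of the square root. Appendix C.1 shows that it fails without this factor. The same example shows that the order $\sqrt\nu$ in Theorem 2 and in (2) is attained.

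## 4 Conclusion

Near-optimality of dual-based constrained alignment follows from the inequality $D-\delta\le D_{\rm p}\le D$ and one comparison of three slopes. The proof never compares two dual variables in norm, which is why the conditioning of the dual problem does not enter.

**Limitations.** Like the original theorem, our result concerns population quantities and relies on Assumption 1. We do not address how Lagrangian maximizers are computed, and we do not revisit the stochastic convergence analysis in the appendix of [4].

## A Proofs in Section 2

### A.1 Proof of Lemma 1

Substituting $r+\lambda^\top h=\beta\log(\pi^\star(\lambda)/\pi_{\rm ref})+\beta\log Z$ into the Lagrangian gives
$$
L(\pi,\lambda)=\beta\,\mathbb E_x\log Z(x;\lambda)-\beta\,\mathbb E_x{\rm KL}(\pi\,\|\,\pi^\star(\lambda)).
$$
So $\pi^\star(\lambda)$ is the unique maximizer, and $D(\lambda)=\beta\,\mathbb E_x\log Z(x;\lambda)$. Since $r$ and $h$ are bounded, we may differentiate under the expectations:
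$$
\nabla D(\lambda)=H(\pi^\star(\lambda)),\qquad \nabla^2D(\lambda)=\beta^{-1}\,\mathbb E_x\,{\rm Cov}_{y\sim\pi^\star(\lambda)}[h].
$$
The Hessian bound follows from $\|h\|^2\le mM^2$. ∎

### A.2 Proof of Lemma 2

By (OC) and Lemma 1, $H(\pi^\star)\ge0$ and $(\lambda^\star)^\top H(\pi^\star)=0$. So $\pi^\star$ is feasible, and every feasible $\pi$ satisfies
$$
F(\pi)\le L(\pi,\lambda^\star)\le D(\lambda^\star)=L(\pi^\star,\lambda^\star)=F(\pi^\star).
$$
By Lemma 1, the second inequality is strict unless $\pi=\pi^\star$ at almost every prompt. ∎

## B Proofs in Section 3

### B.1 Proof of Lemma 3

The model class lies in $\Pi$, so $D_{\rm p}\le D$. If $\pi_\theta$ is an approximant of $\pi$, then
$$
|F(\pi_\theta)-F(\pi)|\le(M+\beta)\nu,\qquad \|H(\pi_\theta)-H(\pi)\|_\infty\le M\nu. \tag{3}
$$
Taking $\pi=\pi^\star(\lambda)$ gives $D_{\rm p}(\lambda)\ge L(\pi_\theta,\lambda)\ge D(\lambda)-\delta(\lambda)$. ∎

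### B.2 Proof of Theorem 1

(i) The point $\lambda_\nu^\star$ minimizes $D-\delta$ on the orthant. By Lemmas 2 and 3,
$$
D(\lambda_\nu^\star)-\delta(\lambda_\nu^\star)\le D(\lambda_{\rm p}^\star)-\delta(\lambda_{\rm p}^\star)\le D_{\rm p}^\star\le D_{\rm p}(\lambda^\star)\le D(\lambda^\star)=P^\star .
$$
The claim follows because $D\ge P^\star$ on the orthant.

(ii) Every feasible $\pi_\theta$ has $F(\pi_\theta)\le L(\pi_\theta,\lambda_{\rm p}^\star)\le D_{\rm p}^\star$, so $P_{\rm p}^\star\le D_{\rm p}^\star$. Next, apply (OC) to $D(\lambda)-M\nu\mathbf 1^\top\lambda$ at $\lambda_\nu^\star$. It shows that $\pi=\pi^\star(\lambda_\nu^\star)$ has $H(\pi)\ge M\nu\mathbf 1$ and $F(\pi)=D(\lambda_\nu^\star)-M\nu\|\lambda_\nu^\star\|_1$. By (3), its approximant is feasible, and
$$
P_{\rm p}^\star\ge D(\lambda_\nu^\star)-\delta(\lambda_\nu^\star)\ge D_{\rm p}^\star-\delta(\lambda_\nu^\star). \qquad ∎
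$$

### B.3 Proof of Lemma 4

By Taylor's theorem, for every $v\in\mathbb R^m$,
$$
\ell(\lambda)+u^\top v\le D(\lambda+v)\le D(\lambda)+\nabla D(\lambda)^\top v+\tfrac12L_{\rm D}\|v\|^2 .
$$
Take $v=(u-\nabla D(\lambda))/L_{\rm D}$. ∎

### B.4 Proof of Theorem 2

Write $\lambda:=\lambda_{\rm p}^\star$ and $\rho:=\sqrt{2L_{\rm D}\,\delta(\lambda)}$. By (OC), $D_{\rm p}$ has a subgradient $s$ at $\lambda$ with $\lambda^\top s=0$. Consider three affine functions of $z\in\mathbb R^m$:

| Function | Slope | Value at $z=\lambda$ |
|---|---|---|
| $L(\hat\pi,z)$ | $H(\hat\pi)$ | $D_{\rm p}^\star$ |
| $L(\pi^\star,z)$ | $H(\pi^\star)$ | $P^\star+\lambda^\top H(\pi^\star)\ge D_{\rm p}^\star$ |
| $D_{\rm p}^\star+s^\top(z-\lambda)$ | $s$ | $D_{\rm p}^\star$ |

The inequality in the second row uses $H(\pi^\star)\ge0$ and Theorem 1(i).

The first two functions lie below $D$ by the definition of $D$, and the third lies below $D_{\rm p}\le D$. By Lemma 3, all three values are at least $D(\lambda)-\delta(\lambda)$. By Lemma 4, all three slopes are within $\rho$ of $\nabla D(\lambda)$, and hence within $2\rho$ of one another.

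The first and second slopes give $\|H(\hat\pi)-H(\pi^\star)\|\le2\rho$. The first and third give
$$
|F(\hat\pi)-D_{\rm p}^\star|=|\lambda^\top H(\hat\pi)|=|\lambda^\top(H(\hat\pi)-s)|\le2\rho\,\|\lambda\| .
$$
Adding $|D_{\rm p}^\star-P^\star|\le\delta(\lambda_\nu^\star)$ from Theorem 1(i) yields the reward bound. ∎

### B.5 Proof of Theorem 3

Since $\pi^\star$ is feasible, $D(\lambda)-c\le L(\pi^\star,\lambda)\le D(\lambda)$. Applying Lemma 4 to $L(\pi,\cdot)$ and $L(\pi^\star,\cdot)$ gives $\|H(\pi)-H(\pi^\star)\|\le\tau$. Moreover,
$$
F(\pi)-F(\pi^\star)=\big[L(\pi,\lambda)-L(\pi^\star,\lambda)\big]-\lambda^\top\big(H(\pi)-H(\pi^\star)\big),
$$
and the bracket lies in $[-a,\,c-a]$. ∎

## C Examples

These examples justify two remarks made above and are not used in any proof. Both have one prompt, $m=1$, and $b_1=0$. We write $K(\pi):={\rm KL}(\pi\,\|\,\pi_{\rm ref})$.

### C.1 The order $\sqrt\nu$ and the factor in (2)

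Let $\epsilon>0$ be small. Take four responses $y_1,\dots,y_4$ with
$$
\pi_{\rm ref}=(\tfrac18,\ \tfrac34-\epsilon,\ \tfrac18,\ \epsilon),\qquad g=h=(-1,0,1,0),\qquad r=-100\,g,\qquad\beta=100 .
$$
Then $M=100$ and $L(\pi,\lambda)=(\lambda-100)H(\pi)-100K(\pi)$. With $w=\cosh(\lambda/100-1)$,
$$
D(\lambda)=100\log\frac{3+w}{4},\qquad D''(\lambda)=\frac{3w+1}{100\,(3+w)^2}.
$$
So $\lambda^\star=100$, $\pi^\star=\pi_{\rm ref}$, and $P^\star=0$, and we may take $L_{\rm D}=1/100$. Also $D''(\lambda)\ge D''(\lambda^\star)$ whenever $w\le5$.

Let the model class be $\{\pi:K(\pi)\ge\epsilon\}$. The divergence $K$ is a sum of nonnegative terms $p\log(p/q)-p+q$, so $\pi(y_4)\ge3\epsilon$ forces $K(\pi)\ge(3\log3-2)\epsilon>\epsilon$. By continuity, any policy with $K<\epsilon$ reaches $K=\epsilon$ when mixed with the point mass at $y_4$ with some weight at most $3\epsilon$. Thus Assumption 1 holds with $\nu=6\epsilon$.

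Put $\pi_t:=\pi_{\rm ref}+(-t,0,t,0)$, and choose $t>0$ with $K(\pi_t)=K(\pi_{-t})=\epsilon$. Bounding KL divergence by $\chi^2$ divergence gives $\epsilon\le16t^2$. Both $\pi_t$ and $\pi_{-t}$ maximize $L(\cdot,100)$ over the class, and $H(\pi_{\pm t})=\pm2t$. Hence
$$
D_{\rm p}(\lambda)\ge D_{\rm p}(100)+2t\,|\lambda-100|,
$$
so $\lambda_{\rm p}^\star=\lambda^\star$ and [4, Assumption 5] holds. The point mass at $y_3$ verifies Assumption 2 and [4, Assumption 6]. Now
$$
\text{U-OPT}(\pi_t)=2t\ge\tfrac12\sqrt\epsilon,\qquad \text{R-OPT}(\pi_t)=200t+100\epsilon\ge50\sqrt\epsilon .
$$
Both gaps are therefore at least a constant times $\sqrt\nu$, while $M$, $\beta$, $L_{\rm D}$, and $\lambda^\star$ stay fixed. Without the factor $\|\lambda^\star\|$, the reward bound in (2) would be $\sqrt{1224\,\epsilon}+61200\,\epsilon$. This is less than $50\sqrt\epsilon$ for $\epsilon\le10^{-8}$.

### C.2 The domain of the smoothness constant

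Take three responses $y_1,y_2,y_3$, a uniform $\pi_{\rm ref}$, and
$$
g=(0,\,1,\,1+\beta),\qquad r=(-1,\,0,\,-\beta),\qquad 0<\beta\le\tfrac14,
$$
so that $M=1$. Let the model class be $\{\pi:\pi(y_1)\ge\epsilon\}$. By uniform continuity of $K$, Assumption 1 holds with a gap $\nu$ that does not depend on $\beta$ and tends to zero with $\epsilon$. Fix $\epsilon>0$ with $\epsilon+\nu<1/4$. Every policy with $\pi(y_1)\le\epsilon$ then has $H(\pi)\ge1/4-\epsilon>\nu$. In particular, Assumption 2 holds.

Now let $\beta\to0$. The policy $\pi^\star(\lambda)$ is proportional to $(e^{-(1+\lambda)/\beta},\,1,\,e^{\lambda-1})$, so $\pi^\star(0)$ eventually puts mass less than $\epsilon$ on $y_1$. By strict concavity of $F$, the policy $\pi_{\rm p}^\star(0)$ puts mass exactly $\epsilon$ there. Both policies have $H>0$. Therefore
$$
\lambda^\star=\lambda_{\rm p}^\star=0,\qquad \text{U-OPT}(\pi_{\rm p}^\star(0))\to\epsilon .
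$$

For $\lambda\ge0$,
$$
D''(\lambda)\le\beta^{-1}\,\mathbb E_{\pi^\star(\lambda)}[(g-1)^2]\le\beta+\beta^{-1}e^{-1/\beta}=O(\beta).
$$
With $q=1/(1+e)$, the second and third cumulants of $g$ under $\pi^\star(0)$ give
$$
D''(0)\sim\beta q(1-q),\qquad D'''(0)\sim\beta q(1-q)(1-2q)>0 .
$$
So [4, Assumption 5] holds relative to the orthant, and the point mass at $y_3$ verifies [4, Assumption 6]. If curvature were measured only on the orthant, we would have $\hat L_{\rm D}=O(\beta)$. The utility bound in (1) would then tend to zero, while the true gap tends to $\epsilon$.
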